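# How Much Calibration Data Survives the Selection History? Sharp Limits for Online Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

An online selection rule decides, one unit at a time, whether to issue a prediction set. The permutation method PEMI of Zheng and Jin (2026) can guarantee coverage conditional on the entire history of these decisions, for any rule. It discards every permutation of the data that changes a decision, which typically leaves an exponentially small fraction of them. We ask whether anything is left to calibrate with.

The answer at a typical time differs from the answer at a prescribed time. In geometric mean over time, every binary rule asymptotically leaves an effective calibration sample of at least half the data. For covariate-dependent rules, the minimax expected number of infinite prediction sets up to time $T$ is $(1-\alpha+o(1))\,T/\log_2T$, and PEMI attains it. At a prescribed time $t$, the worst-case effective sample size is only $t^{1-\ln2+o(1)}$ in geometric mean. The minimax probability of an infinite set at that time does not vanish: it tends to $\ln2$ as $t\to\infty$ and then $\alpha\to0$. If each decision has three possible outcomes, this limit is one. The lower bounds apply to every method that is valid for i.i.d. data.

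## 1 Introduction

In online selective prediction, observations $Z_t=(X_t,Y_t)\in\mathcal X\times\mathbb R$ arrive in sequence, and a prediction set is requested for only some of them. A *selection rule* is a sequence of measurable maps giving decisions
$$S_t=\mathcal S_t(Z_1,\dots,Z_{t-1},X_t)\in\{0,\dots,K-1\}.$$
A set $C_t$ for $Y_t$ is issued when $S_t=1$. The usual case is $K=2$. Larger $K$ allows further outcomes, such as deferring a drug candidate instead of rejecting it. A rule is *covariate-dependent* if it does not use the labels.

**Assumption 1.** The vector $(Z_1,\dots,Z_t)$ is exchangeable for each $t$ under consideration.

Selection-conditional coverage requires $\mathbb P(Y_t\in C_t\mid S_t=1)\ge1-\alpha$. This concerns a fixed time, so it gives no direct guarantee for the first selected unit, or for the unit that exhausts a budget. Write $H_t=(S_1,\dots,S_t)$. Coverage at all such stopping times of the decision process is equivalent to
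$$\mathbb P(Y_t\in C_t\mid H_t=h)\ge1-\alpha\quad\text{whenever }h_t=1\text{ and }\mathbb P(H_t=h)>0.\tag{1}$$
Sale and Ramdas (2025) call (1) *strong* selection-conditional coverage. Zheng and Jin (2026, Section 2.5) obtain it for arbitrary rules by calibrating over the permutations that preserve $H_t$. Both papers use it to derive false coverage rate control under further conditions.

The set $C_t=\mathbb R$ also satisfies (1), and the history imposes $t$ constraints on $t$ observations. This leads to our question: *for an arbitrary rule, how often does (1) force an infinite prediction set?*

### 1.1 Our approach: guessing the last observation

We reduce the question to a game. A guesser sees the unordered covariates $\{X_1,\dots,X_t\}$ and the history $H_t$, and submits a list of candidates for the one that arrived last. The guesser earns $1$ if the list contains it and pays $\alpha$ per entry. The value of this game is exactly the probability that PEMI issues an infinite set.

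Upper bounds then come from limiting how much online decisions can reveal about the last arrival. Lower bounds come from rules whose decisions transmit checksums of the past. The guesser subtracts these from checksums of the whole sample and finds the last arrival by elimination.

### 1.2 Preview of results

Section 2 defines an effective calibration size $N_t$ and proves that PEMI is minimax for the frequency of infinite sets. Section 3 gives the rates.

1. **Typical times.** For every rule, the geometric mean of $N_t/t$ over time is asymptotically at least $1/K$. For binary covariate-dependent rules with selection rate at most $p\le1/2$, the minimax expected number of infinite sets is $(1-\alpha+o(1))\,\eta(p)T/\ln T$. Here $\eta$ is the binary entropy in nats.
2. **A prescribed time.** The minimax probability of issuing an infinite set tends to $\min\{1,\ln K\}$ as $t\to\infty$ and then $\alpha\to0$. Two and three outcomes behave differently because $2<e<3$.
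3. **Rules without a clock.** If the same function is applied to a sliding window at every step, the probability of an infinite set is $O(1/\ln t)$ at every time $t$ that is at least twice the window length.

### 1.3 Related work

Jin and Ren (2024) obtain selection-conditional coverage for symmetric rules. In the online setting, Bao et al. (2024) and Sale and Ramdas (2025) treat *decision-driven* rules, which see the past only through earlier decisions. The EXPRESS method of the latter paper satisfies (1), but can be infinite at almost every selected time. For example, let $S_t$ be the $t$-th binary digit of a uniform $X_t$. Without offline data, the EXPRESS calibration set is then empty with probability at least $1-t2^{-t}$.

Zheng and Jin (2026) remove all restrictions on the rule. They prove validity and study infinite sets empirically. Humbert et al. (2025) pursue long-run guarantees and convergence rates instead of (1). To our knowledge, no earlier work bounds the frequency of infinite sets under (1) for general rules, from above or below.

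Our optimality argument adapts the universality of conformal prediction (Vovk et al., 2022; Tibshirani et al., 2026). It uses the familiar device of resampling from a fixed data set (see Angelopoulos et al., 2024). Lee and Ren (2026, Theorem 3) give a hardness bound of similar form for inference on orderings.

The guessing game is a relative of the game of Gilmer, Koucký and Saks (2015) and Drucker (2017), in which alphabet size also plays a role. There each symbol is attached to an item, whereas here it is attached to a time. Lemma 2 below is a form of the entropy contraction in Cryan, Guo and Mousa (2019, Lemma 11), and we include a short proof. Our checksums use random binning (Slepian and Wolf, 1973) in the manner of set reconciliation (Minsky et al., 2003). Related sketches appear in card guessing (Menuhin and Naor, 2021).

## 2 General framework

### 2.1 Warm-up: a fixed threshold

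Let the covariates be i.i.d. uniform on $[0,1)$, and let $S_t=\mathbf 1\{X_t<1/2\}$. A permutation preserves $H_t$ exactly when it maps the selected positions to themselves. The expected fraction of such permutations is $(t+1)2^{-t}$, so uniform Monte Carlo sampling almost never finds one.

Yet calibrating over all of them gives ordinary Mondrian conformal prediction with about $t/2$ points. What matters is how the surviving permutations distribute the last position among the observations.

### 2.2 The effective calibration size

For $z=(z_1,\dots,z_t)$ and a permutation $\pi$ of $[t]$, write $z_\pi=(z_{\pi(1)},\dots,z_{\pi(t)})$. Define
$$R_t(z)=\{\pi:H_t(z_\pi)=H_t(z)\},\qquad w_i(z)=\frac{|\{\pi\in R_t(z):\pi(t)=i\}|}{|R_t(z)|}.$$

Fix a score $v$ such that $\{y:v(x,y)\le u\}$ is bounded for all $x$ and $u$, for example an absolute residual. Let $Z^y$ be the data with $Y_t$ replaced by $y$, and let $V_i^y$ be its scores. With an independent $U\sim\mathrm{Unif}[0,1]$, the randomized PEMI set over the full reference set is
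$$\hat C_t=\{y:\hat p_t(y)>\alpha\},\qquad \hat p_t(y)=\sum_{i=1}^tw_i(Z^y)\big(\mathbf 1\{V_i^y>V_t^y\}+U\mathbf 1\{V_i^y=V_t^y\}\big).\tag{2}$$
Throughout, PEMI means this version. It satisfies (1) with equality (Appendix A.1).

Define the *effective calibration size* and its mean logarithmic loss by
$$N_t=\frac1{w_t(Z_1,\dots,Z_t)},\qquad \Delta_t=\mathbb E\ln\frac t{N_t}.$$
In the warm-up, $N_t$ is the number of calibration points plus one. In general, $\Delta_t$ is the information that the history carries about which observation came last, given the unordered data. It controls the lower tail of $N_t$ through a Fano-type inequality.

**Lemma 1.** *For every rule, $\Delta_t\ge0$. Moreover, for every $x>0$,*
$$\mathbb P(N_t\le x)\,\ln\frac t{ex}\le\Delta_t.$$

### 2.3 Optimality of PEMI

A *method* maps $(Z_1,\dots,Z_{t-1},X_t)$ measurably to a set $C_t$, possibly using independent randomness. It may be tailored to the rule. It is *valid* if (1) holds under every i.i.d. law. We call $C_t$ *infinite* if its Lebesgue measure $|C_t|$ is infinite.

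A rule *halts at repeats* if $S_t=0$ whenever two of $X_1,\dots,X_t$ coincide. A *list* is a subset $L$ of $\{X_1,\dots,X_t\}$ that is determined by this unordered set and $H_t$, and is empty unless $S_t=1$. Put
$$\nu_t=\mathbb E\big[\mathbf 1\{S_t=1\}(1-\alpha N_t)_+\big].$$

**Theorem 1.** *Let the rule be covariate-dependent.*

*(a) PEMI satisfies $\mathbb P(S_t=1,\ |\hat C_t|=\infty)=\nu_t$.*

*(b) If the rule halts at repeats, every valid method satisfies $\mathbb P(S_t=1,\ |C_t|=\infty)\ge\nu_t$.*

*(c) If the covariates are almost surely distinct, then*
$$\nu_t=\max_L\big\{\mathbb P(X_t\in L)-\alpha\,\mathbb E|L|\big\},$$
*where the maximum is over lists and $|L|$ is the number of entries.*

The proof is in Appendix A.2. Halting at repeats lets us assume validity only for i.i.d. laws. Any rule can be modified to halt at repeats, and this changes neither its decisions nor $\nu_t$ when the covariates are distinct. The lower bounds on $\nu_t$ below use continuous covariates, so they are minimax lower bounds over all valid methods.

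**Remark 1.** Our bounds on $N_t$ allow label-dependent rules, but statements about infinite sets must exclude them. Consider $S_t=\mathbf 1\{\max_{i<t}Y_i\le0\}$. After imputing any $y>0$, only permutations fixing $t$ lead to selection. PEMI therefore contains $(0,\infty)$ with probability $1-\alpha$, even if one conditions on $S_t$ alone.

## 3 Sharp rates

### 3.1 Typical times

We write $\mathrm{Ent}$ for Shannon entropy in nats.

**Theorem 2.** *For every rule and every $T$,*
$$\sum_{t=1}^T\Delta_t\le\mathrm{Ent}(H_T)\le T\ln K.$$
*For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\Big(\prod_{t=1}^T\frac{N_t}t\Big)^{1/T}\ge\frac{\delta^{1/T}}K.$$

The constant $1/K$ is attained by the rule that reports which of $K$ equally likely cells contains $X_t$. In this sense, no binary rule is asymptotically worse than the fixed threshold of Section 2.1.

The proof, in Appendix A.3, rests on the inequality $N_t\ge|R_t|/|R_{t-1}|$. Its product over $t$ telescopes. Each decision is therefore paid for once in total, although it constrains every later reference set.

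**Theorem 3.** *Let $K=2$, and fix $\alpha\in(0,1)$ and $p\in(0,1/2]$. As $T\to\infty$,*
$$\sup\sum_{t=1}^T\nu_t=(1-\alpha+o(1))\,\frac{\eta(p)\,T}{\ln T},\qquad \eta(p)=-p\ln p-(1-p)\ln(1-p).$$
*The supremum is over exchangeable laws and covariate-dependent rules with $\mathbb E\sum_{t\le T}S_t\le pT$. The lower bound holds with i.i.d. uniform covariates. Without the constraint on the selection rate, the supremum is $(1-\alpha+o(1))\,T/\log_2T$.*

The extremal rule, built in Appendix A.4, marks a small fraction of the observations and spends its decisions spelling out their names. A name costs about $\ln T$ nats, and the history holds $\eta(p)T$ nats. When a new marked observation arrives, it is typically the only one not accounted for.

### 3.2 A prescribed time

Theorem 3 shows that infinite sets are rare on average over time. Their probability need not tend to zero at a prescribed time, uniformly over rules.

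**Theorem 4.** *(a) Every rule satisfies $\Delta_t\le(2+\ln t)\ln K$. Consequently, if $p=\mathbb P(S_t=1)>0$ and $\alpha t>e$, then*
$$\frac{\nu_t}p\le(1-\alpha)\min\Big\{1,\ \frac{\ln K}p\cdot\frac{2+\ln t}{\ln(\alpha t/e)}\Big\}.$$

*(b) Let $0<\rho\le1$ with $\rho<\ln K$, and let the covariates be i.i.d. uniform on $[0,1)$. There is a constant $\kappa=\kappa(\rho,K)$ with the following property. For all $t\ge1$, $\alpha\in(0,1)$ and $p\in(0,1]$, some covariate-dependent rule with $S_t=\mathbf 1\{X_t<p\}$ satisfies*
$$\frac{\nu_t}p\ge(1-\alpha)\min\Big\{1,\frac\rho p\Big\}-\kappa\,\alpha p\ln\frac e{\alpha p}.$$

Part (b) separates the two notions of coverage. The decision at time $t$ is a fixed threshold, so ordinary selection-conditional coverage is available with about $pt$ calibration points. Under (1), for fixed $\alpha$ and small $p$, the set must be infinite with conditional probability close to $1-\alpha$, however large $t$ is. This matches the trivial method that returns $\mathbb R$ with probability $1-\alpha$ and the empty set otherwise.

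**Corollary 1.** *With suprema and infima taken over exchangeable laws and covariate-dependent rules,*
$$\lim_{\alpha\downarrow0}\liminf_{t\to\infty}\ \sup\nu_t=\lim_{\alpha\downarrow0}\limsup_{t\to\infty}\ \sup\nu_t=\min\{1,\ln K\},$$
*and*
$$\inf\exp(\mathbb E\ln N_t)=t^{(1-\ln K)_++o(1)}.$$

The proofs are in Appendices A.5 and A.6. For the upper bound, a decision made $k$ steps before time $t$ cannot depend on the order of the remaining $k$ observations. Only a $1/k$ share of its information can concern the last one, and these shares sum to about $\ln t$.

For the lower bound, the rule splits a $\rho$ fraction of the covariate space into classes. It sends a checksum for each class at geometrically spaced times before $t$. Staggering the classes brings the cost down to nearly $\rho$ nats per step, which the decisions can carry when $\rho<\ln K$.

### 3.3 Rules without a clock

The rule in Theorem 4(b) counts down to time $t$. Rules that apply a single function to a moving window cannot do this. Examples include weighted quantiles or averages of the last $\ell$ predictions or labels.

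**Theorem 5.** *Suppose that $S_s=f(Z_{s-\ell},\dots,Z_{s-1},X_s)$ for all $s>\ell$, where $f$ does not depend on $s$. Then for every $t>\ell$,*
$$\exp(\mathbb E\ln N_t)\ge\frac{t-\ell}{eK}.$$
*In particular, $\nu_t\le\ln(2eK)/\ln(\alpha t/e)$ whenever $t\ge2\ell$ and $\alpha t>e$.*

The proof is in Appendix A.7.

### 3.4 Agreement with the oracle

A large $N_t$ gives more than finiteness. For a well-specified score, the PEMI p-value approaches the oracle p-value at most times, uniformly over rules.

**Proposition 1.** *Let the data be i.i.d. and the rule covariate-dependent. Suppose $V_t=v(X_t,Y_t)$ is independent of $X_t$ and has a continuous distribution function $F$. Then*
$$\frac1T\sum_{t=1}^T\mathbb E\big[\hat p_t(Y_t)-(1-F(V_t))\big]^2\le\frac1T\sum_{t=1}^T\mathbb E\frac1{N_t}=O\Big(\frac{\ln K}{\ln T}\Big),$$
*with an absolute implied constant.*

The proof is in Appendix A.8.

## 4 Discussion

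Conditioning on every past decision is affordable at most times for every covariate-dependent rule. It can nevertheless destroy calibration at a chosen time. The rules that show this are deliberately constructed and depend on the horizon. They establish what a guarantee for arbitrary rules can promise, and are not meant as models of practice.

Two questions remain open. First, we have not determined the limit of $\sup\nu_t$ at a fixed $\alpha$. The constant $\kappa$ in our proof diverges as $\rho\uparrow\ln K$, which is why Corollary 1 takes $\alpha\to0$.

Second, our results are statistical, and we give no efficient way to compute (2) in general. One can permute only within the current block of $B$ consecutive times, using at most $B!$ runs of the rule per step. This preserves (1). For binary covariate-dependent rules, Theorem 3 applies conditionally on earlier blocks. It bounds the expected fraction of times with an infinite set by $(1-\alpha+o(1))/\log_2B$ as $B\to\infty$. We do not know the best tradeoff between this fraction and computation.

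## A Technical proofs

### A.1 Preliminaries and proof of Lemma 1

Let $\sigma$ be a uniform permutation of $[t]$, independent of $Z=(Z_1,\dots,Z_t)$. Then $Z_\sigma$ has the law of $Z$. We may therefore compute any expectation by fixing $z$, taking the data to be $z_\sigma$, and averaging over $z$ at the end.

For fixed $z$, put $H=H_t(z_\sigma)$ and $q(i\mid h)=\mathbb P(\sigma(t)=i\mid H=h)$. The map $\pi\mapsto\sigma\circ\pi$ is a bijection from $R_t(z_\sigma)$ onto the orderings of $z$ with history $H$. Hence
$$w_i(z_\sigma)=q(\sigma(i)\mid H),\qquad N_t=\frac1{q(\sigma(t)\mid H)}.\tag{3}$$
Given $H$, the value $\hat p_t(Y_t)$ is thus the randomized upper-tail probability transform of $v(z_{\sigma(t)})$. It is uniform, which proves (1) for PEMI with equality.

Writing $\mathrm I$ for mutual information, (3) also gives, for fixed $z$,
$$\mathbb E\ln\frac t{N_t}=\mathrm I(\sigma(t);H),\qquad \mathbb E[N_t\mid H]=|\{i:q(i\mid H)>0\}|\le t,\qquad \mathbb E\frac1{N_t}=\mathbb E\sum_iw_i^2.\tag{4}$$
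The first identity shows that $\Delta_t\ge0$.

Let $\phi(u)=u-1-\ln u\ge0$. The second relation in (4) gives $\mathbb E\phi(N_t/t)\le\Delta_t$. On $\{N_t\le x\}$ we have $\phi(N_t/t)\ge\ln(t/(ex))$, and the lemma follows. ∎

Since $N_t\ge1$, we also record that
$$\nu_t\le(1-\alpha)\min\big\{\mathbb P(S_t=1),\ \mathbb P(N_t\le1/\alpha)\big\}.\tag{5}$$

### A.2 Proof of Theorem 1

**(a)** The weights do not depend on $y$. If $U>\alpha N_t$, then $\hat p_t(y)\ge U/N_t>\alpha$ for every $y$, so $\hat C_t=\mathbb R$. Otherwise, every $y$ whose score exceeds all past scores has $\hat p_t(y)=U/N_t\le\alpha$, so $\hat C_t$ is bounded. Integrating over $U$ gives the claim.

**(b)** If $z$ has a repeated covariate, no ordering of it is selected at time $t$. So fix $z$ with distinct covariates, and an attainable history $h$ with $h_t=1$. Let
$$\Sigma=\{\sigma:H_t(z_\sigma)=h\},\qquad\Sigma_i=\{\sigma\in\Sigma:\sigma(t)=i\},$$
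and let $C_\sigma$ be the method's output on $z_\sigma$.

Fix $i$ and $y\in\mathbb R$, and obtain $z'$ from $z$ by replacing the $i$-th label with $y$. This changes neither $\Sigma$ nor the law of $C_\sigma$ for $\sigma\in\Sigma_i$.

Apply (1) to i.i.d. draws from the uniform law on $\{z'_1,\dots,z'_t\}$. Because the rule halts at repeats, the sample given $H_t=h$ is uniform on $\{z'_\sigma:\sigma\in\Sigma\}$. Therefore
$$\sum_{\sigma\in\Sigma_i}\mathbb P(y\notin C_\sigma)\le\alpha|\Sigma|.$$

Average over $y\in[-B,B]$ and let $B\to\infty$. A set of finite measure occupies a vanishing fraction of this interval. Fatou's lemma then gives $\sum_{\sigma\in\Sigma_i}\mathbb P(|C_\sigma|<\infty)\le\alpha|\Sigma|$. Using (3),
$$\sum_{\sigma\in\Sigma_i}\mathbb P(|C_\sigma|=\infty)\ge(|\Sigma_i|-\alpha|\Sigma|)_+=\sum_{\sigma\in\Sigma_i}(1-\alpha N_t(z_\sigma))_+.$$
Sum over $i$ and $h$, divide by $t!$, and average over $z$.

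**(c)** Given $z$ and $H=h$ with $h_t=1$, a list is a fixed set. Its expected payoff is
$$\sum_{i:\,x_i\in L}(q(i\mid h)-\alpha)\le\sum_i(q(i\mid h)-\alpha)_+=\mathbb E[(1-\alpha N_t)_+\mid H=h].$$
Equality holds for $L=\{x_i:q(i\mid h)>\alpha\}$, which depends only on $h$ and the unordered covariates. ∎

### A.3 Proof of Theorem 2

Write $R_t=R_t(Z_1,\dots,Z_t)$ and $|R_0|=1$. Exactly $|R_t|/N_t$ elements of $R_t$ fix $t$. Each of them preserves the first $t-1$ decisions, so they restrict to distinct elements of $R_{t-1}$. Thus $|R_t|/N_t\le|R_{t-1}|$, and
$$\prod_{t=1}^T\frac{N_t}t\ge\frac{|R_T|}{T!}.\tag{6}$$

For fixed $z$ of length $T$, let $\mu_z$ be the law of $H=H_T(z_\sigma)$. The right side of (6), evaluated at $z_\sigma$, is $\mu_z(H)$. Taking negative logarithms and expectations gives
$$\sum_{t\le T}\Delta_t\le\mathrm{Ent}(H_T(Z_\sigma)\mid Z)\le\mathrm{Ent}(H_T).$$
There are at most $K^T$ histories. Hence $\mathrm{Ent}(H_T)\le T\ln K$ and $\mathbb P(\mu_z(H)<\delta K^{-T})\le\delta$. With (6), the last bound proves the second claim. ∎

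### A.4 Proof of Theorem 3

**Upper bound.** Subadditivity of entropy and concavity of $\eta$ give $\mathrm{Ent}(H_T)\le T\eta(p)$. Without a rate constraint, $\mathrm{Ent}(H_T)\le T\eta(1/2)$. Take $t_0=\lceil T/\ln^2T\rceil$. By (5), Lemma 1 and Theorem 2, for large $T$,
$$\sum_{t\le T}\nu_t\le t_0+(1-\alpha)\frac{T\eta(p)}{\ln(\alpha t_0/e)}=(1-\alpha+o(1))\frac{\eta(p)T}{\ln T}.$$

**Parameters for the lower bound.** Let the covariates be i.i.d. uniform on $[0,1)$. Fix $\varepsilon\in(0,1/3)$, take $T$ large, and set
$$b=\lceil\log_2T\rceil,\quad n=b^3,\quad c=\lceil\log_2n\rceil,\quad d=2c+4,$$
$$\rho=\frac{(1-3\varepsilon)\eta(p)}{b\ln2},\quad B=\lfloor(1+\varepsilon)\rho n\rfloor,\quad n'=\lfloor(1-\varepsilon)n\rfloor.$$
Note that $d\rho\to0$. Divide time into blocks of length $n$.

Call $x$ *marked* if $x<\rho$. Its *name* is the first $b$ binary digits of $x/\rho$, and its *tag* is the first $c$ digits.

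The number of sequences of at most $B$ names is at most $2^{bB+1}\le2e^{(1-2\varepsilon)\eta(p)n}$. The number of binary words of length $n'$ with $\lfloor pn'\rfloor$ ones is $e^{(1-\varepsilon+o(1))\eta(p)n}$. We may therefore fix an injective encoding of the former by the latter.

**The rule.** The decisions interleave two kinds of output.

- *Announcements.* Each marked point is announced by the $d$ consecutive decisions $1\,0^{c+1}\,1\,\tau\,1$, where $\tau$ is its tag. Announcements are made in order of arrival. Each starts as early as possible, which is at the arrival time itself if no earlier announcement is running or waiting.
- *Background.* The remaining times in block $j$ carry successive bits of the following stream. Encode the names of the marked points of block $j-1$, keeping only the first $B$ and using the empty sequence when $j=1$. Pad the codeword with zeros, and insert a $1$ before each group of $c$ bits.

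This is an online covariate-dependent rule. Its expected number of ones is at most
$$d\rho T+\lceil T/n\rceil(pn'+n/c+1)=(1-\varepsilon+o(1))pT\le pT.$$

**Reading the history.** Announcements begin and end with $1$, and each block's background stream begins with $1$. Runs of $c+1$ zeros therefore occur exactly after the first symbol of each announcement.

If $S_t=1$, every announcement begun before $t$ has already completed this run. The guesser can thus locate all of them and tell whether $t$ lies inside one. If it does not, the guesser also knows all previously announced tags and all earlier background bits.

Let $t$ lie in block $j$, and let $\mathcal G_t$ be the event that each of blocks $1,\dots,j-1$ has at most $B$ marked points. Since $\rho n$ has order $b^2$, Chernoff's bound gives
$$\mathbb P(\mathcal G_t^c)\le Te^{-\varepsilon^2\rho n/3}=o(1).$$

For large $T$ we have $dB\le n$. By induction on $i\le j-1$, on $\mathcal G_t$ the announcements for block $i$ finish by the end of block $i+1$. Announcements thus take at most $2dB=o(n)$ steps of each block before $j$.

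A codeword with its inserted ones has length at most $n'(1+1/c)+1$, so it fits in the remaining steps. On $\mathcal G_t$, the guesser therefore knows the names of all marked points in blocks $1,\dots,j-2$.

**The list.** Set $L_t=\emptyset$ unless the following all hold: $S_t=1$; time $t$ is not inside an announcement begun earlier; and the number of marked points among $X_1,\dots,X_t$ exceeds the number of earlier announcements by exactly one. In that case, proceed as follows.

1. From the multiset of tags of all marked points, subtract the announced tags. One tag $\tau$ remains.
2. From the multiset of names of all marked points, subtract the decoded names of blocks $1,\dots,j-2$. Call the remaining names *recent*.
3. If exactly one point has a name that is recent and begins with $\tau$, output that point. Otherwise, or if decoding fails, output the empty list.

A nonempty list occurs only when an announcement starts, so $\sum_t\mathbb E|L_t|\le\rho T$.

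Suppose $X_t$ is marked. Then $L_t=\{X_t\}$ unless one of four events occurs. We bound their probabilities given $X_t$.

- $\mathcal G_t$ fails. This is independent of $X_t$ and has probability $o(1)$, uniformly in $t$.
- Time $t$ is occupied by the announcement of an earlier point. This is also independent of $X_t$, and these probabilities sum over $t$ to at most $d\rho T$.
- One of the previous $2n$ points is marked with the same tag. This has probability at most $2n\rho2^{-c}\le2\rho$.
- An earlier point is marked with the same name. This has probability at most $T\rho2^{-b}\le\rho$.

Hence $\sum_t\mathbb P(X_t\in L_t)\ge(1-o(1))\rho T$. By Theorem 1(c),
$$\sum_{t\le T}\nu_t\ge(1-\alpha-o(1))\rho T=(1-\alpha-o(1))(1-3\varepsilon)\frac{\eta(p)T}{\ln T}.$$
Let $\varepsilon\downarrow0$. The unconstrained lower bound is the case $p=1/2$. ∎

### A.5 Proof of Theorem 4(a)

**Lemma 2.** *Let $J_1,\dots,J_k$ be uniform draws without replacement from $[t]$. Suppose they are exchangeable given a finite random variable $W$. Then $\mathrm I(J_1,\dots,J_j;W)/j$ is nondecreasing in $j\le k$.*

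*Proof.* First let $(A,A')$ be an exchangeable pair of distinct elements of an $n$-element set, with marginal law $\mu$. Apply data processing to the event $\{A\ne A'\}$, comparing the joint law with $\mu\otimes\mu$. This gives
$$\mathrm I(A;A')\ge-\ln\Big(1-\sum_i\mu_i^2\Big)\ge\ln\frac n{n-1},\tag{7}$$
with equality for a uniform pair of distinct elements.

Put $\iota_j=\mathrm I(J_j;W\mid J_{<j})$. For $j<k$, exchangeability gives $\iota_j=\mathrm I(J_{j+1};W\mid J_{<j})$. Expanding $\mathrm I(J_{j+1};W,J_j\mid J_{<j})$ by the chain rule in both orders yields
$$\iota_{j+1}-\iota_j=\mathrm I(J_j;J_{j+1}\mid W,J_{<j})-\mathrm I(J_j;J_{j+1}\mid J_{<j}).$$
This is nonnegative by (7) with $n=t-j+1$. The running averages of the $\iota_j$ are therefore nondecreasing, which is the claim. ∎

Fix $z$ and take the data to be $z_\sigma$. Put $J_j=\sigma(t+1-j)$ and
$$D_k=\mathrm I(J_1,\dots,J_k;H_{t-k}),$$
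so that $D_t=0$.

For $1\le k<t$, the history $H_{t-k-1}$ depends only on $\sigma(1),\dots,\sigma(t-k-1)$. Hence $J_1,\dots,J_{k+1}$ are exchangeable given it. One further decision adds at most $\ln K$ nats, so Lemma 2 gives
$$D_k\le\mathrm I(J_1,\dots,J_k;H_{t-k-1})+\ln K\le\frac k{k+1}D_{k+1}+\ln K.$$
Dividing by $k$ and summing,
$$D_1\le\ln K\sum_{k=1}^{t-1}\frac1k\le(1+\ln t)\ln K.$$
Finally, $\mathrm I(\sigma(t);H_t)\le D_1+\ln K$. By (4), this proves the bound on $\Delta_t$. The bound on $\nu_t$ follows from (5) and Lemma 1. ∎

### A.6 Proofs of Theorem 4(b) and Corollary 1

**Parameters.** We have $(1-1/r)/\ln r\to1$ as $r\downarrow1$, and $\rho<\ln K$. So we can choose $r>1$, then an integer $m\ge1$ and $\varepsilon>0$, such that
$$\gamma:=(1-1/r)\ln K-(1+\varepsilon)\rho\,(\ln r+1/m)>0.$$
All constants below depend only on $\rho$ and $K$. Put $\delta=\alpha p$. For a number $a\ge1$ to be chosen, define
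$$a_j=ar^j,\qquad k_j=\lceil a_j\rceil,\qquad u_j=(1+\varepsilon)\rho a_j/m\qquad(j\ge0),$$
and let $d_j=k_j-k_{j-1}$ for $j\ge1$. Thus $d_j\ge(1-1/r)a_j-1$.

Split $[0,\rho)$ into $m$ equal intervals $G_1,\dots,G_m$, and extend the indexing by $G_{j+m}=G_j$. For $j\ge1$, let $E_j$ be the set of covariates in $G_j$ among the last $\min\{k_j,t\}$ observations. Then $E_j\subseteq E_{j+m}$.

Separately, split $[0,1)$ into $\lceil t^2/\delta\rceil$ equal cells. For each $j\ge1$ with $k_j<t$, let $g_j:[0,1)\to\mathbb Z_K^{d_j}$ take independent uniform values on the cells. Write $g_j(A)=\sum_{x\in A}g_j(x)$. We fix these random functions at the end.

**The rule.** For each $j\ge1$ with $k_j<t$, the $d_j$ decisions at times $t-k_j+1,\dots,t-k_{j-1}$ spell out the checksum
$$\sum_{i\le t-k_j:\ X_i\in G_j}g_j(X_i).$$
These time intervals are disjoint and end before $t$, and each checksum uses only earlier observations. All other decisions before $t$ are $0$, and $S_t=\mathbf 1\{X_t<p\}$.

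**Decoding.** If $k_j\ge t$, the guesser reads $E_j$ from the unordered covariates. If $k_j<t$, the guesser obtains $g_j(E_j)$ by subtracting the transmitted checksum from the sum of $g_j$ over all observed covariates in $G_j$.

Working downward in $j$, the guesser then looks for the unique subset of the decoded $E_{j+m}$ that has size at most $u_j$ and this sum. Decoding stops if there is no unique such subset.

All the sets $E_j$ are recovered unless one of three failures occurs. We bound their probabilities given $X_t$.

*(i) Two covariates share a cell.* This has probability at most $\delta/2$.

*(ii) Some $|E_j|$ exceeds $u_j$.* The size $|E_j|$ is at most one plus a binomial variable with mean at most $\rho a_j/m$. The exponential Markov inequality with parameter $\ln(1+\varepsilon)$ gives
$$\mathbb P(|E_j|>u_j\mid X_t)\le(1+\varepsilon)e^{-c_0a_j},\qquad c_0=\frac\rho m\big[(1+\varepsilon)\ln(1+\varepsilon)-\varepsilon\big]>0.$$

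*(iii) Neither (i) nor (ii) occurs, but for some $j$ a wrong subset of $E_{j+m}$ of size at most $u_j$ has the right sum.* Condition on all the covariates and put $\lambda=r^m$. Since $|E_{j+m}|\le\lambda u_j$, the number of subsets of size at most $u_j$ is at most
$$\lambda^{u_j}\sum_{A\subseteq E_{j+m}}\lambda^{-|A|}=\lambda^{u_j}(1+1/\lambda)^{|E_{j+m}|}\le(e\lambda)^{u_j}.$$
For $A\ne E_j$, the difference $g_j(A)-g_j(E_j)$ contains the value of some cell with coefficient $\pm1$. It is therefore uniform on $\mathbb Z_K^{d_j}$. The failure probability at index $j$ is at most
$$(e\lambda)^{u_j}K^{-d_j}\le Ke^{-\gamma a_j}.$$

For $a\ge1$ and $c>0$, we have $\sum_{j\ge1}e^{-car^j}\le e^{-ca}\sum_{j\ge1}e^{-c(r^j-1)}$. The total failure probability is thus at most $\delta/2+\kappa_1e^{-c_1a}$, for positive constants $\kappa_1$ and $c_1$.

Choose $a=\max\{1,c_1^{-1}\ln(2\kappa_1/\delta)\}$. Then decoding fails with probability at most $\delta$ given $X_t$, and
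$$\Lambda:=k_m\le\kappa_2\ln(e/\delta)$$
for a constant $\kappa_2$.

**The list.** Suppose $S_t=1$, decoding has not stopped, and the decoded union $E_1\cup\dots\cup E_m$ has at most $\Lambda$ elements. Then let $L$ be the intersection of this union with $[0,p)$. Otherwise let $L=\emptyset$.

Put $\bar p=\min\{p,\rho\}$. When decoding succeeds, the union lies among the last $\Lambda$ observations, and it contains $X_t$ exactly when $X_t<\rho$. Hence
$$\mathbb P(X_t\in L)\ge\bar p(1-\delta),\qquad\mathbb E|L|\le\bar p+p^2\Lambda+p\delta\Lambda.$$
The three terms in the second bound count $X_t$, the other recent points below $p$, and the entries produced after a failure. Since $\delta=\alpha p$,
$$\mathbb P(X_t\in L)-\alpha\,\mathbb E|L|\ge(1-\alpha)\bar p-3\alpha p^2\Lambda.$$

This holds on average over the functions $g_j$, and therefore for some fixed choice of them. Apply Theorem 1(c) and divide by $p$ to obtain Theorem 4(b) with $\kappa=3\kappa_2$. ∎

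**Proof of Corollary 1.** Put $\theta=\min\{1,\ln K\}$. Theorem 4(a) gives $\limsup_t\sup\nu_t\le(1-\alpha)\theta$. Theorem 4(b) with $p=1$ gives, for every $t$ and every $0<\rho<\theta$,
$$\sup\nu_t\ge(1-\alpha)\rho-\kappa\alpha\ln(e/\alpha).$$
Letting $\alpha\downarrow0$ and then $\rho\uparrow\theta$ proves the first claim.

For $\alpha t>e$, Lemma 1 and (5) give $\Delta_t\ge\nu_t\ln(\alpha t/e)$. Since $\Delta_t$ does not depend on $\alpha$, the first claim implies $\liminf_t\sup\Delta_t/\ln t\ge\theta$. Theorem 4(a) and the bound $\Delta_t\le\ln t$ give the matching upper bound. Finally, $\exp(\mathbb E\ln N_t)=te^{-\Delta_t}$. ∎

### A.7 Proof of Theorem 5

Put $n=t-\ell$. For a sequence of $\ell+k$ observations, consider the permutations of its last $k$ entries that preserve the last $k$ decisions, computed with $f$. Let $\Phi_k$ be the reciprocal of the fraction of them that fix the last position.

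Fix $z$ and $1\le k\le n$, and take the data to be $z_\sigma$. Given $\sigma(1),\dots,\sigma(t-k)$, the first $t-k$ decisions are fixed. The remaining decisions depend only on the last $\ell+k$ observations. As in (3), the conditional probability of the realized $\sigma(t)$, given this prefix and $H_t$, is $1/\Phi_k$ evaluated at those observations.

Conditioning reduces entropy. Averaging over $z$ and using exchangeability therefore gives
$$\mathbb E\ln N_t\ge\mathbb E\ln\Phi_k(Z_1,\dots,Z_{\ell+k}),\qquad1\le k\le n.\tag{8}$$

Given $Z_1,\dots,Z_\ell$, the observations $Z_{\ell+1},\dots,Z_t$ are exchangeable. The quantities $\Phi_k(Z_1,\dots,Z_{\ell+k})$ are the successive effective calibration sizes of an online rule applied to them. By Theorem 2,
$$\sum_{k=1}^n\mathbb E\ln\Phi_k\ge\ln n!-n\ln K\ge n\ln\frac n{eK}.$$
Averaging (8) over $k$ proves the first claim. If $t\ge2\ell$, it gives $\Delta_t\le\ln(2eK)$. The second claim then follows from Lemma 1 and (5). ∎

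### A.8 Proof of Proposition 1

Condition on the covariates, on $V_t$ and on $U$. The weights are then fixed, and $V_1,\dots,V_{t-1}$ are i.i.d. with law $F$. Almost surely,
$$\hat p_t(Y_t)=\sum_{i<t}w_i\mathbf 1\{V_i>V_t\}+Uw_t.$$
Its conditional mean differs from $1-F(V_t)$ by at most $w_t$. Its conditional variance is at most $\frac14\sum_{i<t}w_i^2$. By (4), the mean squared error is at most $\mathbb E\sum_iw_i^2=\mathbb E[1/N_t]$.

For $t>e^2$, Lemma 1 with $x=\sqrt t$ gives
$$\mathbb E\frac1{N_t}\le\frac1{\sqrt t}+\frac{\Delta_t}{\ln(\sqrt t/e)}.$$
For large $T$, sum this over $\sqrt T<t\le T$ using Theorem 2, and bound each earlier term by $1$. The total is $O(\sqrt T+T\ln K/\ln T)$. ∎
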